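# CAN ONE DECIDE WHETHER GRADIENT DESCENT TRAINS A DEEP LINEAR RESNET?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Is there a usable necessary and sufficient condition for gradient descent to train a deep linear residual network? We prove that no such condition can be checked in polynomial time unless P = PSPACE. Distinguishing linear convergence to zero loss from divergence is PSPACE-hard for full-batch gradient descent with a constant step size. This holds for square loss on one fixed scalar example, at one fixed width, and for initializations whose end-to-end product is exactly the identity. For any $\theta>0$, the residual weights can be restricted to norm $L^{\theta-1}$, where $L$ is the depth. In our instances the loss stays nearly constant for exponentially many steps before either outcome occurs. The construction tolerates rounding, and the finite-precision problem is PSPACE-complete. We also prove that training a deep linear network can emulate any continuous finite-dimensional map over any finite number of iterations. The mechanism is inter-layer imbalance. Mutually inverse layers leave the predictor unchanged while assigning arbitrary learning rates to selected weights, and an edge-of-stability oscillation supplies a clock for programming those weights.

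## 1 INTRODUCTION

Deep linear networks are a standard tractable model of nonconvex training. A depth-$L$ residual network represents

$$P(F)=F_L\cdots F_1,\qquad F_\ell=I+W_\ell,$$

and gradient descent (GD) acts on the factors. Anonymous (2026) asks which factorizations GD trains globally. That paper gives a sufficient condition in terms of two radial coordinates $r_\pm$ and a shape coordinate $\Theta_{\rm sh}$. It also finds that neither the predictor nor the shape alone determines stability, and it leaves instance-adaptive guarantees open. *Could a finer description of the factorization classify the trainable initializations?* We show that any such classification would have to decide arbitrary polynomial-space computations.

**Shape as a preconditioner.** Anonymous (2026) uses the scalar inverse pair $(a,a^{-1})$ to show that imbalance can shrink the stable step size. We use its matrix version as a building block. A run of layers $\operatorname{diag}(\lambda,\lambda^{-1},1,\dots,1)$, followed by a run of their inverses, has product $I$ and amplifies the learning rate of one off-diagonal entry. Many such runs make selected weights train at prescribed rates while all others barely move.

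**Computation on a plateau.** Each selected weight occurs only once in the product, and gradient couplings are symmetric, so these weights do not directly implement a program. We obtain one-way couplings by separating their learning rates. We obtain a clock by repeatedly doubling the period of an oscillating residual. The clock drives arithmetic gates on a memory laid out along the depth axis.

**From a verdict to the outcome of training.** The simulation is valid for a finite time, whereas trainability concerns the whole trajectory. An accepting computation therefore cancels the residual and lowers the sharpness, after which GD contracts. A rejecting computation sends the full network, in one step, into an invariant region of divergence.

**Contributions.** We prove (i) a realization theorem that turns factorization shape into prescribed learning rates; (ii) universality of deep linear training dynamics; and (iii) PSPACE-hardness of trainability at fixed data, fixed width and fixed initial predictor, with PSPACE-completeness at finite precision.

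## 2 Related Work

**Deep-linear optimization.** Linear networks have exactly solvable trajectories (Saxe et al., 2014) and no spurious local minima (Kawaguchi, 2016). Many sufficient conditions for convergence are known (Bartlett et al., 2018; Arora et al., 2019; Zou et al., 2020; Zhang and Peyré, 2026; Anonymous, 2026). Shamir (2019) shows that training can take time exponential in depth. We study the difficulty of predicting its outcome.

**Finite-step dynamics.** Oscillation at the edge of stability was documented by Cohen et al. (2021), and Hofmann (2026) describes period doubling in deep scalar chains. Liang and Montúfar (2025) find chaos in matrix factorization and, with regularization, fractal convergence boundaries. They also solve our problem at depth two: for almost every initialization, trainability is decided by a closed-form critical step size. Theorem 6.2 rules out an efficiently computable analogue at general depth unless P = PSPACE.

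**Computation by gradient methods.** The closest hardness result is that of Chatziafratis et al. (2019), who encode polynomial-space computations in the data stream of online GD. Abbe and Sandon (2020) and Welper (2020) design nonlinear networks whose training emulates algorithms. Fearnley et al. (2023) classify the search for stationary points of objectives given by circuits. Bournez et al. (2026) study iteration of a network's forward map. In these works the program resides in the data, the objective or a nonlinear network. Here the objective is fixed once the depth is given, and every weight is trained. To our knowledge, neither universality nor PSPACE-hardness was known in this setting.

**Borrowed techniques.** Evaluating polynomials by products of constant-size matrices is classical (Ben-Or and Cleve, 1992). Tao (2016) uses widely separated scales to build gates in a constrained polynomial system. Error correction in analog simulation appears in Graça et al. (2008).

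## 3 Setup and Read-Once Models

**Model and objective.** The factors are $m\times m$. In the objective $\frac12\|BP(F)AX-Y\|_F^2$ of Anonymous (2026), take $A=e_1$, $B=e_2^\top$ and $X=Y=1$:

$$p(F)=e_2^\top P(F)e_1,\qquad \mathcal L(F)=\tfrac12(p(F)-1)^2. \tag{1}$$

The minimum is zero. Equivalently, (1) trains an ordinary linear network with scalar input and output. Put $a_\ell=F_\ell\cdots F_1e_1$ and $b_\ell=(F_L\cdots F_{\ell+1})^\top e_2$, so that $p=b_\ell^\top a_\ell$ for $0\le \ell\le L$. GD is

$$F_\ell^+=F_\ell-\eta\,(p-1)\,b_\ell a_{\ell-1}^\top. \tag{2}$$

We write $r_t=p(F^{(t)})-1$ and $\mathcal L_t=r_t^2/2$. Unmarked norms are Euclidean or operator norms.

**Spectral-balance coordinates.** Following Anonymous (2026), write $F_\ell=Q_\ell e^{Z_\ell}Q_{\ell-1}^\top$, with $Q_0=I$, $Q_\ell$ orthogonal and $Z_\ell$ symmetric. Then

$$r_-=\sum_\ell\log\sigma_{\min}(F_\ell),\qquad r_+=\sum_\ell\log\|F_\ell\|,\qquad \Theta_{\rm sh}=L\sum_{\ell<L}\|Z_{\ell+1}-Z_\ell\|.$$

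**Read-once models.** Let $E=e_2e_1^\top$. A *read-once model* is a polynomial

$$q(x)=e_2^\top C_N(I+x_NE)C_{N-1}\cdots C_1(I+x_1E)C_0e_1-1, \tag{3}$$

with constant matrices $C_j$, together with positive rates $\Gamma=\operatorname{diag}(\gamma_1,\dots,\gamma_N)$. Its dynamics is $x^+=x-q(x)\Gamma\nabla q(x)$.

## 4 Shape as a Preconditioner

A read-once model freezes some weights and gives the others individual rates. GD with a single step size can imitate both features.

Fix a model with all $\det C_j>0$, a box $\mathcal X=[-\Lambda,\Lambda]^N$ with $\Lambda\ge1$, and $\varepsilon\in(0,\frac12]$. Let $R$ exceed a sufficiently large absolute constant and satisfy

$$R\ge\max\Big\{m,\ \varepsilon^{-1},\ \max_j\gamma_j^{\pm1},\ \max_j\|C_j^{-1}\|,\ (2+\Lambda)^N\prod_j(1+\|C_j\|)\Big\}. \tag{4}$$

**Theorem 4.1 (Realization by inverse pairs).** *Let $\eta=R^{-40}$. There are a depth $L=\Theta(N\varepsilon^{-1}\log R)$, an affine map $\iota$ from $\mathbb R^N$ to networks, and a linear left inverse $\pi$ with the following properties. We have $P(\iota(0))=C_N\cdots C_0$. For $\bar x\in\mathcal X$, every factor of $\iota(\bar x)$ is within $\varepsilon$ of $I$.*

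*Start GD within entrywise distance $\eta^2$ of $\iota(\bar x)$ and put $x^t=\pi(F^{(t)})$. Then $\|x^0-\bar x\|_\infty\le1/R$. Whenever $x^0,\dots,x^t\in\mathcal X$ and $\sum_{s<t}|r_s|\le R$:*

*(a) $|r_t-q(x^t)|\le1/R$.*

*(b) $\|x^{t+1}-x^t+r_t\Gamma\nabla q(x^t)\|_\infty\le|r_t|/R$.*

*(c) If $x^{t+1}\in\mathcal X$, then for some $x'$ on the segment $[x^t,x^{t+1}]$,*

$$\big|r_{t+1}-r_t\big(1-\langle\Gamma\nabla q(x^t),\nabla q(x')\rangle\big)\big|\le|r_t|/R.$$

*(d) If $\|x^{t+1}\|_\infty\le R$ and $W=\prod_j(2+|x_j^{t+1}|)$, then at time $t+1$,*

$$|r_{t+1}-q(x^{t+1})|\le W/R,\qquad \|F_\ell\|\le R^{27},\qquad \|a_\ell\|\|b_\ell\|\le R^{27}W.$$

Parts (a) and (b) transfer the simulation to the network. Part (c) will prove convergence, and part (d) will prove divergence. The proof is in Appendix A.

## 5 Universality of the Training Dynamics

**Theorem 5.1 (Emulation of arbitrary maps).** *Let $\Phi:\mathbb R^k\to\mathbb R^k$ be continuous, $\mathcal K\subset\mathbb R^k$ compact, $T\in\mathbb N$ and $\varepsilon>0$. There are a width $m$, a depth $L$, a step size $\eta$, a period $T_0$ and affine maps $\mathrm{enc},\mathrm{dec}$ with the following property. For every $u\in\mathcal K$, the factors of $F^{(0)}=\mathrm{enc}(u)$ are within $\varepsilon$ of $I$, and GD on (1) satisfies*

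$$\|\mathrm{dec}(F^{(tT_0)})-\Phi^t(u)\|\le\varepsilon,\qquad 0\le t\le T.$$

*If $\Phi$ is polynomial, then $m$ and $T_0$ depend only on $\Phi$.*

For example, $\Phi$ may be a step of GD or momentum on any smooth nonlinear network and dataset. Its trajectories then appear, to arbitrary accuracy, as affine images of the weights of a linear network fitting one number. Appendix B constructs the clock and gates and proves the theorem.

## 6 Hardness of Trainability

A large loss does not by itself prove divergence, since a later step might return near a minimizer. The next lemma excludes such returns.

**Lemma 6.1 (An invariant region of divergence).** *Let $L\ge10$ and $\eta\le1$. Suppose that for some $M\ge\max\{20,1/\eta\}$ and all $\ell$,*

$$\|F_\ell\|\le M,\qquad \|a_\ell\|\|b_\ell\|\le M|p|,\qquad |p|\ge M^4. \tag{5}$$

*Then the next iterate satisfies (5) with $M^+=|p|M^L$. Consequently $\mathcal L_t\to\infty$.*

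We can now state the main result.

**Theorem 6.2 (Training decides quantified Boolean formulas).** *There is an absolute constant $m$ for which the following holds. Given a quantified Boolean formula of length $n$ and a rational $\varepsilon\in[2^{-n},\frac12]$, one can compute, in time polynomial in the input length and $1/\varepsilon$, a rational step size $\eta=2^{-O(n^2)}$ and rational $m\times m$ factors with*

$$L=\Theta(n^3/\varepsilon),\qquad F_L\cdots F_1=I,\qquad \|F_\ell-I\|\le\varepsilon,\qquad |r_\pm|,\ \Theta_{\rm sh}=O(n^4).$$

*There is a time $\tau\ge2^n$ such that GD on (1), started anywhere within entrywise distance $\eta^2/2$ of $F$, behaves as follows.*

1. *$|\mathcal L_t-\frac12|\le2^{-n}$ for all $t\le\tau$.*
2. *If the formula is true, then $\mathcal L_{\tau+2+j}\le2^{-n}4^{-j}$ for all $j\ge0$.*
3. *If the formula is false, then $\mathcal L_t\to\infty$.*

For the finite-precision problem, the input also contains a precision $b$ in unary. After each step, all weights are rounded to multiples of $2^{-b}$. The run stops when the loss leaves $[\frac14,1]$ or a weight exceeds $2^b$ in magnitude. The question is whether it stops with loss below $\frac14$.

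**Corollary 6.3 (No efficient classification).** *Fix $\theta>0$. Restrict to width $m$ and to initializations with*

$$P(F)=I,\qquad \|W_\ell\|\le L^{\theta-1},\qquad |r_\pm|,\ \Theta_{\rm sh}\le L^\theta.$$

*Deciding from $(F,\eta)$ whether $\mathcal L_t\to0$ is PSPACE-hard, and the finite-precision problem is PSPACE-complete. Unless NP = PSPACE, every sound system of polynomial-size, polynomial-time checkable convergence certificates misses some instance that converges linearly.*

The last statement covers any efficiently verifiable guarantee, whether it uses invariant basins, Lyapunov functions or a polynomial number of trial steps. Appendix C proves Lemma 6.1, and Appendix D proves the theorem and corollary.

## 7 Limitations and Conclusion

The factorization of a linear predictor can hold an arbitrary program, which GD then executes. An efficient theory of finite-step trainability must therefore restrict the initialization or leave some cases undecided, unless P = PSPACE.

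These are worst-case results. Our instances have exponentially ill-conditioned partial products, a correspondingly small step size tuned to the edge of stability, and an exponentially small radius of robustness. The width is a large constant that we have not optimized. We make no claim about random initialization, gradient flow, or spectral-balance coordinates bounded independently of depth. We also do not know whether the exact-arithmetic problem is decidable.

## A Proof of the Realization Theorem

### A.1 Construction

Let $k=\lceil41\varepsilon^{-1}\log R\rceil$. Each of the $2N+1$ matrices in (3) becomes a block of $2k$ layers. By (4), $N\le\log R$, so $L\le R^2$.

**Constant blocks.** Write $C_j=QS$ with $Q\in SO(m)$ and $S\succ0$. Use $k$ copies of $S^{1/k}$, followed by $k$ copies of a $k$-th root of $Q$ whose rotation angles are at most $\pi/k$. These layers are within $\varepsilon$ of $I$. Their consecutive products have norm at most $1+\|C_j\|$.

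**Variable blocks.** By the intermediate value theorem, choose $\lambda\in[1,1+\varepsilon/2]$ with

$$2\eta\sum_{i=1}^k\lambda^{4i-2}=\gamma_j.$$

In particular, $\eta\lambda^{4k}\le\gamma_j$. Put $\Delta=\operatorname{diag}(\lambda,\lambda^{-1},1,\dots,1)$. Let $K_\ell$ run through $I,\Delta,\dots,\Delta^k,\dots,\Delta,I$ across the block, and set $K_\ell=I$ on constant blocks. Then $\|K_\ell^{\pm1}\|\le R^{41/4}$.

Change coordinates by

$$F_\ell=K_\ell\widetilde F_\ell K_{\ell-1}^{-1}.$$

The product is unchanged. In the new coordinates, GD trains entry $(a,b)$ of $\widetilde F_\ell$ at rate $\eta\,(K_{\ell-1})_{bb}^2/(K_\ell)_{aa}^2$.

Call the $(2,1)$ entries in variable blocks *fast*. Denote their values by $\xi_\ell$ and their rates by $\mu_\ell$. The rates in block $j$ are the numbers $\eta\lambda^{4i-2}$, each taken twice, so they sum to $\gamma_j$. Call all other entries *slow*. A slow entry has rate $\eta$ in a constant block, and rate at most $\eta\lambda^{2k}\le R^{-39/2}$ in a variable block.

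Define $\iota(x)$ by the constant blocks above and by $\widetilde F_\ell=I+(\mu_\ell/\gamma_j)x_jE$ in variable block $j$. Define $\pi(F)_j=\sum_{\ell\in j}\xi_\ell$, summing over that block. In the original coordinates, a fast entry of $\iota(x)$ has size $|x_j|\sqrt{\eta\mu_\ell}/\gamma_j$, which is at most $\varepsilon/2$ on $\mathcal X$. This proves the static claims.

### A.2 Control of the slow entries

We use one perturbation bound. Suppose all consecutive products of $L$ matrices, including the empty product, have norm at most $M$. Change each matrix by at most $\sigma$ in norm, where $LM\sigma\le1$. Expanding shows that each consecutive product changes by at most

$$M\big((1+M\sigma)^L-1\big)\le2LM^2\sigma. \tag{6}$$

Consider the following convex condition on a network, with $x=\pi(F)$:

> **(I)** Every slow entry is within $R^{-15}$ of its value at $\iota(0)$, and $\sum_{\ell\in j}|\xi_\ell-\mu_\ell x_j/\gamma_j|\le1$ for every $j$.

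Initially every entry of $\widetilde F$ is within $\eta^2R^{41/2}\le\eta$ of its value at $\iota(\bar x)$. Hence (I) holds, and $\|x^0-\bar x\|_\infty\le L\eta\le 1/R$.

Suppose (I) holds and $x\in\mathcal X$. Form a reference network by resetting the slow entries to their values at $\iota(0)$. Since $E^2=0$, its $j$-th variable block has product $I+x_jE$. Its residual is therefore $q(x)$, and the derivative of this residual in any fast entry of block $j$ is $\partial_jq(x)$.

By (I), $\sum_{\ell\in j}|\xi_\ell|\le|x_j|+1$. By (4), the consecutive products of the reference network thus have norm at most $R$. Applying (6) with $\sigma=mR^{-15}$ shows that those of $\widetilde F$ differ from them by at most $2R^{-10}$.

Each partial derivative of the residual $r$ in an entry of $\widetilde F$ is a product of two entries of consecutive products. Hence all these derivatives have magnitude at most $4R^2$, and

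$$|r-q(x)|\le2R^{-10},\qquad |r|\le2R,\qquad |\partial_{\xi_\ell}r-\partial_jq(x)|\le R^{-8}\quad(\ell\in j). \tag{7}$$

Now let $t$ satisfy the hypotheses of the theorem, and assume (I) through time $t$. Then $\sum_{s\le t}|r_s|\le3R$. At time $t+1$, each slow deviation is at most

$$\eta+R^{-39/2}\cdot4R^2\cdot3R\le R^{-15}.$$

By (7), the sum in (I) is at most $2L\eta+2\gamma_jR^{-8}\cdot3R\le1$. By induction, (I) holds through time $t+1$.

### A.3 The four estimates

Part (a) is contained in (7). Summing the fast updates in each block gives (b), with error at most $R^{-7}|r_t|$.

For (c), apply the mean value theorem to $r$ along the update segment, on which (I) holds by convexity. Slow entries contribute at most $Lm^2R^{-39/2}(4R^2)^2|r_t|$. By (7), fast entries contribute $-r_t\langle\Gamma\nabla q(x^t),\nabla q(x')\rangle$, with error at most $8NR^{-5}|r_t|$. These errors sum to at most $|r_t|/R$.

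For (d), divide one layer of variable block $j$ by $2+|x_j^{t+1}|$, in both $\widetilde F$ and the reference network. In the reference network, complete variable blocks now have norm at most $1$, and partial ones have norm at most $2+R$. Thus (6) applies with $M=2R^3$ and gives an error of at most $8R^{-6}$.

Restoring the scalars yields $|r_{t+1}-q(x^{t+1})|\le W/R$ and $\|\widetilde a_\ell\|\|\widetilde b_\ell\|\le9R^6W$. Also $\|\widetilde F_\ell\|\le R+3$. Returning to the original coordinates multiplies the last two bounds by at most $R^{41/2}$. ∎

## B Clocked Circuits and Universality

### B.1 One-way couplings

A *circuit* is a directed acyclic graph with edge weights $c_{uv}$, a source $\mathsf{in}$, a sink $\mathsf{out}$, and a variable $x_v$ at every other node. Set $x_{\mathsf{out}}=1$. We often name a variable by its node.

Each node has a level $\nu_v\in\{0,1,\dots\}$, with $\nu_{\mathsf{in}}=\nu_{\mathsf{out}}=0$. For $\delta>0$, define

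$$f_{\mathsf{in}}=1,\qquad S_v=\sum_uc_{uv}\,\delta^{(\nu_u-\nu_v)_+}f_u,\qquad f_v=x_vS_v,\qquad o=f_{\mathsf{out}}.$$

Give node $v$ the rate $\gamma_v=\bar\gamma_v\delta^{-\nu_v}$. Edge weights and the numbers $\bar\gamma_v$ equal $1$ unless specified otherwise.

Backpropagation gives $\partial o/\partial f_v=\delta^{\nu_v}J_v$, where

$$J_{\mathsf{out}}=1,\qquad J_v=\sum_wc_{vw}\,\delta^{(\nu_w-\nu_v)_+}x_wJ_w.$$

The dynamics $x^+=x-o\,\Gamma\nabla o$ is therefore

$$\mathcal G_\delta(x)_v=x_v-\bar\gamma_v\,o\,S_vJ_v. \tag{8}$$

This map is polynomial in $(x,\delta)$. We call $\mathcal G_0$ the *ideal map*. Under it, no level is affected by a higher level.

At $\delta=0$, put $g_v=-o\,x_vJ_v$. Define the *tap* and the *drain* of $v$ by

$$\alpha_v=\sum_{\nu_u<\nu_v}c_{uv}f_u,\qquad \beta_v=\sum_{\nu_w<\nu_v}c_{vw}g_w.$$

On each positive level, the ideal update is

$$x_v^+=x_v+\bar\gamma_v\,\partial_vU,\qquad U=\sum_{v_1\to\cdots\to v_j}\alpha_{v_1}\beta_{v_j}\,x_{v_1}\cdots x_{v_j}. \tag{9}$$

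The sum is over directed paths within that level, including single nodes. All edges within a level will have weight $1$.

### B.2 The clock

**Lemma B.1.** *For every $h\ge1$ there is a circuit on levels $0,\dots,h-1$, with a periodic ideal orbit, from which nodes of higher level can receive arbitrary $2^h$-periodic taps and drains. Attaching these creates no directed cycle. Along this orbit, $o_t=(-1)^{t+1}$.*

*Proof.* Level $0$ consists of $\mathsf{in}\to s\to\mathsf{out}$ and $\mathsf{in}\to s'\to\mathsf{out}$. The ideal output is $o=s+s'$, and the update is $(s,s')\mapsto(-s',-s)$. Start at $s=s'=-\frac12$. Then

$$f_{\mathsf{in}}=1,\quad f_s=\tfrac12(-1)^{t+1},\qquad g_{\mathsf{out}}=(-1)^t,\quad g_{s'}=-\tfrac12.$$

Call $\mathsf{in},s$ *emitters* and $\mathsf{out},s'$ *receivers*. Weighted edges from emitters and to receivers supply all $2$-periodic taps and drains.

Suppose levels below $\nu\ge1$ supply all $2^\nu$-periodic signals. Let $\kappa$ be the sequence $(1,-1,0,\dots,0)$ repeated with period $2^\nu$. At level $\nu$, add a pair $u\to v$ with $\bar\gamma_u=2$. Give $u$ tap $1$, using an edge from $\mathsf{in}$, and give $v$ drain $\kappa$. By (9),

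$$(u,v)\mapsto(u+2\kappa v,\ v+\kappa u).$$

The product over one period is

$$\begin{pmatrix}1&-2\\-1&1\end{pmatrix}\begin{pmatrix}1&2\\1&1\end{pmatrix}=-I. \tag{10}$$

Starting from $(1,0)$, the signal $f_u=u$ is a square wave that changes sign every $2^\nu$ steps. Install one such pair for each time shift, and declare the nodes $u$ to be emitters.

Differences of consecutive shifts are isolated pulses of alternating sign. The new signals therefore span all sequences that are negated by a shift of $2^\nu$. Together with the old signals, they span all $2^{\nu+1}$-periodic sequences.

For drains, install the reversed pairs $v\to u$. Give $v$ tap $\kappa$, and give $u$ drain $1$ through an edge of weight $-2$ to $s'$. The dynamics is the same and $g_u=u$. Declare these nodes $u$ to be receivers.

Emitters have incoming edges only from $\mathsf{in}$. Receivers have outgoing edges only to $s'$ or $\mathsf{out}$. Hence no cycle passes through either. ∎

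### B.3 Memory and gates

At level $h$, place a ring of $n'$ cells with $w_0$ nodes each, where $w_0\ge9$ is a multiple of $3$. Orient its edges as

$$3i+1\ \to\ 3i+2\ \to\ 3i+3\ \leftarrow\ 3i+4\pmod{n'w_0}.$$

Every directed path covers at most three consecutive nodes.

At a given clock phase, select one such path and all its translates by whole cells. Give their first nodes tap $1$ and their last nodes drain $\kappa$. Set all other taps and drains to zero. Only the selected paths contribute to (9), so every cell executes one of the gates

$$a\mapsto a+\kappa,\qquad (a,b)\mapsto(a+\kappa b,\ b+\kappa a),\qquad (a,b,c)\mapsto(a+\kappa bc,\ b+\kappa ac,\ c+\kappa ab).$$

The pair gate multiplies $a+b$ by $1+\kappa$ and $a-b$ by $1-\kappa$. This gives the following operations, each exact for all real values of its arguments.

- **Erase.** Pair gates with $\kappa=1,-1$ send $(a,b)$ to $(0,0)$.
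- **Swap.** Pair gates with $\kappa=2,-\frac12,\frac12,-\frac12,\frac13,-\frac13$ send $(a,b)$ to $(b,a)$, because $\prod(1\pm\kappa)=\pm1$.
- **Copy and add.** The pair gate with $\kappa=1$ sends $(a,b)$ to $(a+b,a+b)$.
- **Multiply.** The triple gate with $\kappa=1$ sends $(a,b,0)$ to $(a,b,ab)$.

Single-node gates load constants. Swaps permute a cell's contents arbitrarily and exchange copied values with the neighboring cells.

Consequently, any fixed polynomial rule can be applied to the states of each cell and its two neighbors. The required $w_0$ and number of gates depend only on the rule. We erase the work nodes before and after each application. Choosing $T_0=2^h$ at least as large as the number of gates makes the program run once per clock period.

### B.4 Writing a circuit as a read-once model

Evaluate the nodes in topological order, storing intermediate values in the coordinates of a vector. To evaluate $v$, a constant matrix places $S_v$ in coordinate $1$ and zero in coordinate $2$. Then $I+x_vE$ writes $f_v$ into coordinate $2$. The last constant matrix outputs $o+1$. This expresses $o$ in the form (3).

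Traverse the ring in the order $1,2,4,3,5,7,6,\dots$. It suffices to store a bounded number of ring values, together with a value or running input sum for each node outside the ring. The width and the entries of the constant matrices are therefore bounded independently of $n'$ and of $\delta\le1$.

With one unused coordinate, each constant matrix can be taken singular. It then has a singular value decomposition whose two orthogonal factors lie in $SO(m)$. Raise its singular values to at least $\zeta>0$. This changes the matrix by at most $\zeta$, makes its determinant positive, and bounds its inverse by $1/\zeta$. We call this *$\zeta$-regularization*.

### B.5 Proof of Theorem 5.1

By Weierstrass approximation on a compact neighborhood of $\bigcup_{t\le T}\Phi^t(\mathcal K)$, and by uniform continuity, we may assume that $\Phi$ is polynomial. Use the clock and a one-cell ring whose program applies $\Phi$ to $k$ state nodes. Then $\mathcal G_0^{T_0}$ applies $\Phi$ exactly, and the initial circuit state is affine in $u$.

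Choose $\Lambda$ so that the first $TT_0$ ideal iterates stay at distance at least $1$ from the boundary of $\mathcal X$, inside the box, for all $u\in\mathcal K$. Choose $\delta$ small, then $\zeta$ small, then $R$ large. By (8) and Theorem 4.1(a),(b), the projected GD updates approximate $\mathcal G_0$ uniformly on $\mathcal X$ to any desired accuracy during these $TT_0$ steps. Their iterates therefore approximate the ideal iterates.

Let $\mathrm{enc}$ apply $\iota$ to the initial circuit state, and let $\mathrm{dec}$ read the state coordinates of $\pi$. ∎

## C Proof of the Divergence Lemma

Hats denote unit vectors. Put

$$u=-\eta(p-1),\qquad c_\ell=|\hat a_\ell^\top\hat b_\ell|\ge1/M,\qquad n_\ell=u\|b_\ell\|\|a_{\ell-1}\|.$$

We have $|p|/(2M)\le|u|\le2|p|$. Since $|p|\le M\|b_\ell\|\|a_{\ell-1}\|$, it follows that $|n_\ell|\ge M^6/2$. By (2),

$$F_\ell^+=n_\ell(\hat b_\ell\hat a_{\ell-1}^\top+\Xi_\ell),\qquad \|\Xi_\ell\|\le2M^{-5}.$$

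We claim that $a_\ell^+=\sigma_\ell(\hat b_\ell+w_\ell)$ with $\|w_\ell\|\le M^{-3}$ for $\ell\ge1$. For $\ell=1$, take $\sigma_1=n_1$ and $w_1=\Xi_1e_1$. Inductively, take

$$\sigma_{\ell+1}=n_{\ell+1}\sigma_\ell\,\hat a_\ell^\top(\hat b_\ell+w_\ell).$$

The inner product has magnitude at least $c_\ell/2$. Hence $\|w_{\ell+1}\|\le8M^{-4}\le M^{-3}$, proving the claim.

The transposed argument shows that, for $\ell<L$, the vector $b_\ell^+$ is a nonzero multiple of a vector within $M^{-3}$ of $\hat a_\ell$. Also $a_0^+=e_1$ and $b_L^+=e_2$. Thus every new cosine $c_\ell^+$ is at least $1/(2M)\ge1/M^+$. This is the second condition in (5).

The first condition follows from $\|F_\ell^+\|\le2|n_\ell|\le4|p|M^{L-1}\le M^+$. For the third,

$$|p^+|\ge\tfrac12|\sigma_L|\ge2^{-L}\prod_{\ell=1}^L|n_\ell|\prod_{\ell=1}^{L-1}c_\ell=2^{-L}|u|^L|p|^{L-1}\ge M^{-2L}|p|^{2L-1}.$$

For $L\ge10$ we have $|p|^{2L-5}\ge M^{8L-20}\ge M^{6L}$. Hence $|p^+|\ge(M^+)^4$. Iterating gives $|p_t|\to\infty$. ∎

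## D Proof of the Hardness Theorem

Throughout, $O_*(a)$ denotes a quantity of magnitude at most $2^{O(n)}a$, with the implied factor independent of $\delta$ and $\varepsilon$. We choose $\delta=2^{-c_2n}$ last. The integer $c_2$ is large enough to absorb the finitely many such factors below.

### D.1 The ideal computation

Truth of quantified Boolean formulas is PSPACE-complete (Stockmeyer and Meyer, 1973) and decidable in linear space. Fix a one-tape machine that decides it on $n'=O(n)$ cells and halts with its head on the first cell. Make it first count to $2^n$, so its running time lies between $2^n$ and $2^{O(n)}$.

With end markers, its configurations evolve on a ring by a nearest-neighbor rule over a finite alphabet. Encode the symbols as integers. Tensor-product Hermite interpolation extends the rule to a rational polynomial whose gradient vanishes at every triple of symbols. Extend the indicators of the accepting and rejecting symbols in the same way.

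Program the ring to put each cell's new state in its node $1$, the two indicators of that state in its nodes $4$ and $7$, and zero elsewhere. Put

$$H=h+1,\qquad d=2H+5.$$

Let the program occupy phases $0,\dots,t_1-1$, where $t_1$ is odd. Choose the constant $h$ so that $2^h\ge t_1+d+3$.

During the remaining phases, set all ring drains to zero and give nodes $4$ and $7$ tap $1$. These nodes have no predecessors in the ring. In the first cell, their forward values $f_+$ and $f_-$ therefore equal the accept and reject indicators during this window.

At level $H$, add a chain $v_1\to\dots\to v_d$ whose first node is fed by the accept node. Add also one node $v'$ fed by the reject node. The forward values at $v_d$ and $v'$ are

$$\omega=f_+v_1\cdots v_d,\qquad \omega'=f_-v'.$$

Their drains are zero except as follows:

- $v_i$ has drain $1$ at phase $t_1+i-1$;
- $v_d$ also has drain $-1$ at phase $t_1+d$;
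- $v'$ has drain $1$ at phase $t_1+d-1$.

All these variables start at zero. Call the circuit built so far the *core*.

Let $\tau$ be the time of phase $t_1+d$ in the first period with a verdict. Then $2^n\le\tau=O_*(1)$. Since $\tau$ is even, the ideal output at that time is $-1$. Put $\tau_i=\tau-d+i-1$. By (9), the ideal orbit through time $\tau+2$ behaves as follows.

- **Accept.** The step from time $\tau_i$ changes $v_i$ from $0$ to $1$. Thus $\omega=0$ before $\tau$, and $\omega=1$ at $\tau$. The next step resets every $v_i$ to zero. Also $\omega'=0$ throughout, and $f_+J_{v_i}=0$ for $t<\tau_i$.
- **Reject.** Every $v_i$ stays zero. We have $\omega'=0$ before $\tau$, and $\omega'=1$ at $\tau$ and $\tau+1$.

**Lemma D.1 (Shadowing).** *Let $t_2\le\tau+2$. Suppose a sequence of core states starts within $O_*(\delta)$ of the ideal orbit. Suppose also that, for $t<t_2$, it stays within $\delta^{1/2}$ of that orbit and satisfies $x^{t+1}=\mathcal G_0(x^t)+O_*(\delta)$. Then it is within $O_*(\delta)$ of the ideal orbit for all $t\le t_2$.*

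*Proof.* The ideal variables are bounded by a constant. The core has $O(n)$ nodes and bounded edge weights, so the first two derivatives of $\mathcal G_0$ are $O_*(1)$ near the orbit.

The Jacobian is block triangular by level. Along the orbit, all consecutive products of any one diagonal block are bounded:

- Level $0$ is an isometry.
- Each other clock level gives $-I$ per period, by (10).
- The ring gives zero per period, by the choice of interpolants.
- Level $H$ gives the identity until the last window.

A product of consecutive Jacobians is a sum of terms with at most $H$ changes of level. Since $H$ is constant and $\tau=O_*(1)$, every such product is $O_*(1)$.

The error obeys the linearized recursion with forcing $O_*(\delta)$, which includes the quadratic remainder. Summing this recursion proves the claim. ∎

### D.2 Coupling the verdict to the loss

Introduce variables $z_1,z_2,y_1,\dots,y_D$, initially zero. The number $D=\Theta(n)$ is fixed below. Define

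$$\psi_{-1}=\psi_0=1,\qquad \psi_j=\psi_{j-2}+y_j\psi_{j-1},\qquad \Psi(y)=\psi_D+\psi_{D-1}.$$

This polynomial is multilinear, and its coefficients are nonnegative with sum $2^{O(D)}$. We have $\partial_j\Psi(0)=1$, and the coefficient of $y_1\cdots y_D$ is $1$.

Our model is

$$q=o\,(1+z_1z_2)+\delta^{-1}\omega z_2+\delta^{H+1}\omega'\Psi(y), \tag{11}$$

with rates $\gamma_{z_1}=1$, $\gamma_{z_2}=\delta$ and $\gamma_{y_j}=\delta^{-H-3/2}$. Writing $v$ for a core variable,

$$\begin{aligned}
\gamma_v\partial_vq&=\bar\gamma_v\big[(1+z_1z_2)S_vJ_v+\delta^{-\nu_v-1}z_2\,\partial_v\omega+\delta^{H+1-\nu_v}\Psi\,\partial_v\omega'\big],\\
\gamma_{z_1}\partial_{z_1}q&=oz_2,\qquad \gamma_{z_2}\partial_{z_2}q=\delta oz_1+\omega,\qquad \gamma_{y_j}\partial_{y_j}q=\delta^{-1/2}\omega'\,\partial_j\Psi.
\end{aligned} \tag{12}$$

### D.3 The initialization

Evaluate the core as in Appendix B.4. Next evaluate $z_1o$ and $z_2(z_1o+\delta^{-1}\omega)$. Then load $(\omega',\omega')$ into the first two coordinates and apply the matrices $I+y_jE$, separated by swaps of those coordinates. Their final sum is $\omega'\Psi$. Each swap becomes a rotation if we also negate an unused coordinate.

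This writes (11) in the form (3) at constant width. Apart from the swaps, there are $O(n)$ constant matrices, and their number is independent of $D$. One has norm $O(\delta^{-1})$ and the others have norm $O(1)$. Regularize these matrices with $\zeta=\delta^{2d}$, leaving the swaps unchanged. The resulting model $\hat q$ satisfies

$$|\hat q-q|+\|\nabla\hat q-\nabla q\|=O_*\Big(\delta^{2d-1}\prod_j(1+|x_j|)\Big). \tag{13}$$

At the ideal initial state, $\hat q=-1+O_*(\delta)$. Moreover, $\hat q$ is affine in the clock variable $s$, with slope $1+O_*(\delta)$. Shift $s$ by $O_*(\delta)$ to obtain a point $x^\circ$ with $\hat q(x^\circ)=-1$.

**Making the product the identity.** Let $P_0$ be the matrix product in (3) for $\hat q$ at $x^\circ$. Then $\det P_0>0$, and $u=P_0^\top e_2$ is orthogonal to $e_1$. Choose a rotation $Q$ of $e_1^\perp$ with $Q^\top u=\|u\|e_2$. Put

$$V=1\oplus(Q/\|u\|),\qquad V'=(P_0V)^{-1}.$$

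Both determinants are positive, and

$$Ve_1=e_1,\qquad e_2^\top V'=e_2^\top,\qquad V'P_0V=I.$$

Absorb $V$, $V'$ and the matrices $I+x_j^\circ E$ into the constant matrices. The model becomes $x\mapsto\hat q(x^\circ+x)$, and its constant matrices multiply to $I$.

**Choice of scales.** Since the swaps are rotations and $y^\circ=0$, we have $\|P_0^{\pm1}\|\le\delta^{-O(n)}$, with an exponent independent of $D$. Let $\Lambda$ be a constant exceeding twice the bound on the ideal variables by $4$. For $\delta\le2^{-n-D}$, condition (4) then holds, with $\varepsilon/2$ in place of $\varepsilon$, for

$$R=\delta^{-c_1n}.$$

Here $c_1\ge2d$ is an integer independent of $D$ and $\delta$. Now fix $D=400c_1n$, and finally choose $c_2$.

Apply Theorem 4.1 with $\varepsilon/2$ at $\iota(0)$. Then $L=\Theta(n^3/\varepsilon)$, $\eta=2^{-O(n^2)}$ and $|r_\pm|=O(L\varepsilon)$. The matrix $Z_\ell$ is constant on each half-block, so $\Theta_{\rm sh}=O(LN\varepsilon)=O(n^4)$.

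**Rational output.** All matrices have constant size and condition number $2^{\mathrm{poly}(n,1/\varepsilon)}$. The decompositions, roots and bisections above can thus be computed to polynomially many bits in polynomial time.

Round the partial products $\Pi_\ell=F_\ell\cdots F_1$ to $O(L+\log(1/\eta))$ bits, keeping $\Pi_0=\Pi_L=I$. Output the factors $\Pi_\ell\Pi_{\ell-1}^{-1}$. They are rational, multiply exactly to $I$, and lie within entrywise distance $\eta^2/2$ of $\iota(0)$. The stated norm and coordinate bounds persist. Every starting point allowed in Theorem 6.2 is covered by Theorem 4.1.

From now on, write $x^t=x^\circ+\pi(F^{(t)})$. The rates are at most $\delta^{-H-3/2}$, and $\nabla q=O_*(\delta^{-1})$ on bounded boxes. By (13), parts (a)–(c) of Theorem 4.1 therefore hold for $q$, with $O_*(\delta^d)$ in place of $1/R$. At every time from which we take a step below, $x^t-x^\circ\in\mathcal X$ and the accumulated residual is $O(\tau)\le R$. Thus the hypotheses of that theorem hold inductively.

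### D.4 The plateau

We prove by induction that, for $t\le\tau$,

$$\text{core error}\le\delta^{1/2},\qquad |z_1|,|z_2|\le\delta^{H+2},\qquad |y_j|\le\delta^{1/4}. \tag{14}$$

These bounds hold initially. Assume them before some time $t_2\le\tau$. All times in the next three paragraphs are at most $t_2$.

**Core.** Before $t_2$, equation (11) gives $r_t=o+O_*(\delta)$. By (12), the core update is $\mathcal G_0+O_*(\delta)$. Lemma D.1 gives core error $O_*(\delta)$ through $t_2$.

**Accept chain.** We need the stronger estimate $\omega=O_*(\delta^d)$ before $\tau$. In the rejecting case it follows from $v_i=O_*(\delta)$ for every $i$. In the accepting case, use

$$\gamma_{v_i}\partial_{v_i}q=f_+v_1\cdots v_{i-1}\big[(1+z_1z_2)J_{v_i}+\delta^{-H-1}z_2v_{i+1}\cdots v_d\big].$$

For $t<\tau_i$, the ideal value of $f_+J_{v_i}$ is zero. Hence $f_+$ times the bracket is $O_*(\delta)$. With the convention $v_0=1$,

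$$|v_i^{t+1}-v_i^t|=O_*(\delta|v_{i-1}^t|+\delta^d),\qquad t<\tau_i.$$

Since $\tau_i=\tau_{i-1}+1$, induction on $i$ gives $v_i^t=O_*(\delta^i)$ for $t\le\tau_i$. Taking $i=d$ proves the estimate, because $\tau_d=\tau-1$.

**Remaining variables.** Let $z_i^*=\max_{t\le t_2}|z_i^t|$. Summing the updates in (12) gives

$$z_1^*=O_*(z_2^*+\delta^d),\qquad z_2^*=O_*(\delta z_1^*+\delta^d).$$

Thus both are $O_*(\delta^d)$. Since $\omega'=O_*(\delta)$ before $\tau$, we also obtain $y_j=O_*(\delta^{1/2})$.

These estimates imply (14) at $t_2$ and close the induction. Hence $r_t=(-1)^{t+1}+O_*(\delta)$ for $t\le\tau$, which proves part 1. Applying the core estimate once more gives core error $O_*(\delta)$ at time $\tau+1$.

### D.5 Acceptance gives linear convergence

At time $\tau$, we have $r_\tau=-1+O_*(\delta)$ and $\omega=1+O_*(\delta)$. At time $\tau+1$, therefore,

$$z_1=O_*(\delta^d),\qquad z_2=1+O_*(\delta),\qquad v_i=O_*(\delta).$$

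Both $\omega$ and $\nabla\omega$ are now $O_*(\delta^{d-1})$. By (11) and (12), the core follows the ideal orbit for one more step. The same step changes $z_1$ by $-1+O_*(\delta)$. Thus, at time $\tau+2$,

$$z_1=-1+O_*(\delta),\qquad z_2=1+O_*(\delta),\qquad v_i=O_*(\delta),\qquad y_j=O_*(\delta^{1/2}).$$

In particular, $r_{\tau+2}=O_*(\delta)$.

Let $\mathcal U$ be the box of radius $\delta^{1/2}$ around $x^{\tau+2}$. On $\mathcal U$, we have $1+z_1z_2=O_*(\delta^{1/2})$. Both $\omega$ and $\nabla\omega$ are $O_*(\delta^{(d-1)/2})=O_*(\delta^{H+2})$. Equation (12) gives the following bounds on $\mathcal U$.

| Variable | $\partial q$ | $\gamma\,\partial q$ |
|---|---|---|
| core | $O_*(\delta^{1/2})$ | $O_*(\delta^{1/2})$ |
| $z_1$ | $-1+O_*(\delta^{1/2})$ | $-1+O_*(\delta^{1/2})$ |
| $z_2$ | $O_*(1)$ | $O_*(\delta)$ |
| $y_j$ | $O_*(\delta^{H+3/2})$ | $O_*(1)$ |

For all $x,x'\in\mathcal U$, it follows that

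$$\|\Gamma\nabla q(x)\|_\infty=O_*(1),\qquad \langle\Gamma\nabla q(x),\nabla q(x')\rangle=1+O_*(\delta^{1/2}).$$

By Theorem 4.1(b), a step from $\mathcal U$ has length $O_*(|r_t|)$. By (c), a step inside $\mathcal U$ satisfies $|r_{t+1}|\le|r_t|/2$. Inductively, the total displacement after time $\tau+2$ is $O_*(\delta)<\delta^{1/2}$. The trajectory never leaves $\mathcal U$, and part 2 follows.

### D.6 Rejection gives divergence

At time $\tau$, we have $\omega'=1+O_*(\delta)$ and $\partial_j\Psi=1+O_*(\delta^{1/2})$. At time $\tau+1$, therefore,

$$y_j=\delta^{-1/2}\big(1+O_*(\delta^{1/2})\big),\qquad \omega'=1+O_*(\delta),\qquad z_1,z_2=O_*(\delta^d).$$

The monomial $y_1\cdots y_D$ dominates (11). In Theorem 4.1(d), $W=O_*(\delta^{-D/2})$. The errors in (d) and (13) are thus $O_*(\delta^{2d-1-D/2})$, which is negligible relative to the dominant term. Since $D/2=200c_1n$,

$$p(F^{(\tau+1)})\ge\tfrac12\delta^{H+1-D/2}\ge\max\{R^{160},\,W/R\}.$$

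Together with the other bounds in (d), this verifies (5) for $M=R^{40}=1/\eta$. Lemma 6.1 proves part 3 and completes the proof of Theorem 6.2. ∎

### D.7 Proof of Corollary 6.3

Take $\varepsilon=n^{-k}$ for a large constant $k=k(\theta)$, padding short formulas if necessary. Then $L=\Theta(n^{k+3})$, so $L\varepsilon$, $|r_\pm|$ and $\Theta_{\rm sh}$ are all at most $L^\theta$. Theorem 6.2 gives PSPACE-hardness. A sound certificate system covering all its convergent instances would place the true quantified Boolean formulas in NP.

The finite-precision run has polynomial-size states, and each step takes polynomial time. A polynomial-size counter bounds the time before a state must repeat. Hence that problem lies in PSPACE.

For its hardness, choose $2^{-b}\le\eta^2$. Rounding adds at most $\eta$ per step to each entry of $\widetilde F$. Over $\tau+2\le R$ steps, this preserves condition (I), and hence parts (a) and (d) of Theorem 4.1. It also preserves (b) as long as $|r_t|\ge\frac12$.

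The estimates above use nothing else until the verdict takes effect. The loss therefore first leaves $[\frac14,1]$ downward at time $\tau+2$ if the formula is true, and upward at time $\tau+1$ if it is false. By (d), no weight exceeds $R^{27}\le2^b$ before then. ∎
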